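# $\mathcal M$-Decomposability, Truncated Densities, and Applications to Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chia and Nakano showed that elliptical unimodal densities are $\mathcal M$-undecomposable. We ask which densities keep this property when they are truncated. On the line, we prove that every truncation of $f$ to an interval is $\mathcal M$-undecomposable if and only if $f^{-3/2}$ is convex. In particular, all log-concave densities on the line are $\mathcal M$-undecomposable, whether or not they are symmetric. In $d$ dimensions, the Hessian of $f^{-(d+2)/2}$ governs truncations to small ellipsoids. Convexity of $f^{-3/(3d-1)}$ characterizes a directional form of the inequality on all convex bodies. We apply the results to split-merge clustering and to standard parametric families.

## 1. Introduction

Chia and Nakano (2008, 2009) proposed a criterion for deciding whether a probability density should be regarded as a mixture. We begin by recalling it.

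The *pseudo-volume* of a density $f$ on $\mathbb R^d$ is $|\Sigma_f|^{1/2}$, where $\Sigma_f$ is its covariance matrix. For $d=1$ this is the standard deviation. The density is *$\mathcal M$-undecomposable* if every mixture representation $f=\alpha_1g_1+\dots+\alpha_mg_m$ satisfies
$$
|\Sigma_f|^{1/2}\le|\Sigma_{g_1}|^{1/2}+\dots+|\Sigma_{g_m}|^{1/2}. \tag{1}
$$
It is *strictly* so if the inequality is strict whenever $m\ge2$, and *$\mathcal M$-decomposable* if (1) can fail. Chia and Nakano proved (1) for symmetric unimodal densities on the line, and then for elliptical unimodal densities in any dimension.

Their clustering algorithm applies the criterion recursively, to pieces cut out of the data. A piece of a symmetric density is rarely symmetric, and it need not satisfy (1). For example, the density proportional to $|x|^{-1/2}$ on $(-1,1)$ is symmetric unimodal, and its right half has standard deviation $\sigma=\sqrt{4/45}>1/\sqrt{12}$. Cutting that half at $1-\epsilon$ gives two standard deviations with sum
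$$
(1-\epsilon)\sigma+\epsilon/\sqrt{12}+o(\epsilon)<\sigma.
$$
This raises a question: *which densities remain $\mathcal M$-undecomposable after every truncation?*

In this paper, we answer the question completely on the line (Theorem 2.5). With no regularity assumption, the answer is the class of densities for which $f^{-3/2}$ is convex. It contains the log-concave, Student and Pareto densities. For $d\ge2$, no density remains $\mathcal M$-undecomposable on all convex bodies (Proposition 2.7), but two extensions hold. Theorem 2.8 identifies the continuous densities whose convex truncations satisfy the one-dimensional inequality in every direction. Theorem 2.9 gives the sharp exponent for (1) itself on small ellipsoids. To our knowledge, the literature contains no class of asymmetric densities for which (1) has been proved.

Earlier work on truncated variances concerns mainly their monotonicity in the interval; see Mailhot (1987), Burdett (1996) and, for a necessary and sufficient condition, Chen (2011). Jacobson (1969) found the largest variance of a unimodal law on a given interval. Boedihardjo and Xie (2026) bound, up to unspecified constants, the discrepancy between the means and covariances of two components of a log-concave mixture. Inequality (1) differs from these in requiring the constant one for any number of arbitrary components.

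Section 2 develops the theory, and Section 3 gives applications that use only Theorem 2.5. Two longer computations are placed in the appendix.

## 2. $\mathcal M$-Decomposability of Truncated Densities

### 2.1. Definitions and Basic Facts

The weights do not appear in (1), so we work with unnormalized functions. For $h\ge0$ with mass $\alpha_h=\int h>0$ and finite second moments, let $\mu_h$ and $\Sigma_h$ be the mean and covariance of $h/\alpha_h$. Put $V(h)=|\Sigma_h|^{1/2}$ and $V(0)=0$. A *decomposition* is an identity $f=h_1+\dots+h_m$ with $h_i\ge0$. The *truncation* of $f$ to a set $K$ is $f\mathbb I_K$. On the line we write $\sigma(a,b)=V(f\mathbb I_{(a,b)})$.

**Definition 2.1 (The Classes $\mathcal C_p$).** Let $p>0$. We say that $f\in\mathcal C_p$ if there are an open convex set $\Omega$ and a convex function $\varphi:\Omega\to[0,\infty)$ such that $f=\varphi^{-1/p}\,\mathbb I_\Omega$ almost everywhere.

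These are the $s$-concave densities with $s=-p$; see Borell (1975). The classes increase with $p$, contain all log-concave densities, and are closed under truncation to convex sets.

We use two known facts. Let $B$ be the closed unit ball, $\omega$ its volume, and $c_d=(d+2)^{-d/2}/\omega$. The minimum pseudo-volume lemma in Chia and Nakano (2008) states that
$$
V(\theta)\ge c_d\int\theta\qquad\text{whenever }0\le\theta\le1. \tag{2}
$$
For $\theta\ne0$, equality holds exactly when $\theta$ is the indicator of an ellipsoid.

The second fact is the first variation of $V$; compare Rademacher (2012). Define
$$
D_h(x)=(x-\mu_h)^T\Sigma_h^{-1}(x-\mu_h),\qquad q_h=\frac{V(h)}{2\alpha_h}(D_h-d).
$$
Then $\int q_hh=0$. As $\|k\|:=\int(1+|x|^2)|k|$ tends to zero,
$$
V(h+k)=V(h)+\int q_hk+O(\|k\|^2). \tag{3}
$$
Indeed, $V$ is a smooth function of the moments of order at most two, and the first-order change in the covariance is $\alpha_h^{-1}\int\{(x-\mu_h)(x-\mu_h)^T-\Sigma_h\}k$.

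### 2.2. Truncations to Intervals

Let $f$ be a density on the line, with distribution function $F$. Its quantile function $Q(u)=\inf\{x:F(x)\ge u\}$ is strictly increasing on $(0,1)$. If $U$ is uniform on $(u,v)$, then the law of $Q(U)$ is the normalized truncation of $f$ to $(Q(u),Q(v))$.

**Lemma 2.2 (Quantile Representation).** *We have $f\in\mathcal C_{3/2}$ if and only if $Q$ is continuously differentiable and $r=\sqrt{Q'}$ is convex.*

This is an instance of a known correspondence between densities and quantile densities; see Zobel and Munk (2026).

*Proof.* If $f=\varphi^{-2/3}\mathbb I_\Omega$, a change of variables gives $Q(v)-Q(u)=\int_u^v(\varphi\circ Q)^{2/3}$, so $r^3=\varphi\circ Q$. Conversely, if $Q'=r^2$ with $r$ convex, then $f=\varphi^{-2/3}$ on the range of $Q$, where $\varphi=r^3\circ F$.

In either case $r$ and $\varphi$ are continuous and have at most one zero. Away from it, their right derivatives satisfy $\varphi'(Q(u))=3r'(u)$. Thus one derivative is non-decreasing exactly when the other is. $\square$

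**Lemma 2.3 (Comparison with the Uniform Density).** *We have $f\in\mathcal C_{3/2}$ if and only if $\sigma(a,b)\le(b-a)/\sqrt{12}$ for all $a<b$.*

The proof is in Section 5.1. We use this lemma to treat a single cut.

**Lemma 2.4 (Inequality for a Single Cut).** *Let $f\in\mathcal C_{3/2}$ and $-\infty\le a<b<c\le\infty$, with $\sigma(a,c)<\infty$. Then*
$$
\sigma(a,c)\le\sigma(a,b)+\sigma(b,c).
$$
*If both parts have positive mass, equality requires $f\mathbb I_{(a,c)}$ to be uniform on an interval.*

*Proof.* For $0<u<v<1$, let $\mu$ and $s=s(u,v)$ be the mean and standard deviation of the truncation to $(Q(u),Q(v))$. Put $z_0=(\mu-Q(u))/s$ and $z_1=(Q(v)-\mu)/s$. Differentiation gives
$$
\partial_u\mu=\frac{sz_0}{v-u},\qquad \partial_v\mu=\frac{sz_1}{v-u},\qquad
\partial_us=-\frac{s(z_0^2-1)}{2(v-u)},\qquad \partial_vs=\frac{s(z_1^2-1)}{2(v-u)},
$$
and then
$$
\partial_u\partial_vs=\frac{s\,P}{4(v-u)^2},\qquad P=(z_0z_1-1)^2+(z_0-z_1)^2-4.
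$$
As $P$ is affine invariant, we may evaluate it with the interval rescaled to $(-1,1)$. Writing $t$ for the variance there, we get
$$
t^2P=(1-\mu^2-t)^2+4\mu^2t-4t^2.
$$
The right side is concave in $t$. It equals $(1-\mu^2)^2>0$ at $t=0$, and $\mu^4$ at $t=1/3$. Lemma 2.3 gives $t\le1/3$. Hence $P\ge0$, and $P=0$ forces the mean to be the midpoint.

Since $s$ tends to zero on the diagonal,
$$
s(u,w)+s(w,v)-s(u,v)=\int_u^w\!\!\int_w^v\partial_1\partial_2s(u',v')\,dv'\,du'\ge0.
$$
Monotone convergence extends this to $u=0$ and $v=1$.

If equality holds, then $2\mu(u',v')=Q(u')+Q(v')$ and $z_0=z_1$ throughout the open rectangle. Differentiating in each variable gives $Q'(u')=Q'(v')$. So $Q$ is affine on $(u,v)$. $\square$

### 2.3. A Theorem in One Dimension

**Theorem 2.5 (Densities with $\mathcal M$-Undecomposable Truncations).** *For any probability density $f$ on $\mathbb R$, the following are equivalent.*

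*(a) Every nonzero truncation of $f$ to a bounded interval is $\mathcal M$-undecomposable.*

*(b) $\sigma(a,c)\le\sigma(a,b)+\sigma(b,c)$ for all real $a<b<c$.*

*(c) $\sigma(a,b)\le(b-a)/\sqrt{12}$ for all real $a<b$.*

*(d) $f\in\mathcal C_{3/2}$.*

*If these hold and $f$ has finite variance, then $f$ itself is $\mathcal M$-undecomposable, and strictly so unless it is uniform on an interval.*

The difficulty is that components may overlap and need not be supported on intervals. Define the *excess* of a decomposition $f=\sum h_i$ to be $\sum V(h_i)-V(f)$. We minimize the excess over the decomposition and the truncation together.

**Lemma 2.6 (Separation of an Optimal Decomposition).** *Let $f$ have finite variance, be positive almost everywhere on a possibly unbounded interval $(a,b)$, and vanish elsewhere. Let $f=h_1+\dots+h_m$, with $m\ge2$ nonzero components and non-positive excess. Suppose that no decomposition of an interval truncation of $f$ into at most $m$ components has smaller excess. Then there is $c\in(a,b)$ such that each $h_i$ vanishes almost everywhere on one side of $c$.*

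*Proof.* Write $\alpha_i,\mu_i,\sigma_i$ for the mass, mean and standard deviation of $h_i$, and put
$$
q_i(x)=q_{h_i}(x)=\frac{(x-\mu_i)^2-\sigma_i^2}{2\alpha_i\sigma_i}.
$$
These quadratics are distinct. Otherwise two components would share their mean and variance, and merging them would lower the excess.

Also, $h_i$ has no mass on $\{q_i>q_j\}$. Otherwise, by (3), moving a small fraction of that mass to $h_j$ would lower the excess. Therefore $h_i=f\mathbb I_{A_i}$ almost everywhere, where
$$
A_i=\{x\in(a,b):q_i(x)<q_j(x)\text{ for all }j\ne i\}.
$$
Each $A_i$ is a finite union of open intervals. Number them so that $A_1$ contains all points of $(a,b)$ near $a$, and set $c=\sup A_1$. We show that
$$
c<b. \tag{Claim 1}
$$

Suppose not, so that $A_1$ contains all points near both ends. The excess is non-positive, so $\sigma_1<\sigma_f$, where $\sigma_f=V(f)$. Since also $\alpha_1<\alpha_f$, the quadratic $q_1-q_f$ has positive leading coefficient. Moreover,
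$$
\int(q_1-q_f)f=\int q_1f\ge\frac{\alpha_f(\sigma_f^2-\sigma_1^2)}{2\alpha_1\sigma_1}>0.
$$
By convexity, $q_1-q_f$ has a positive, possibly infinite, limit at one end, say $b$. Thus $q_1-q_f\ge\kappa(1+x^2)$ near $b$ for some $\kappa>0$.

Delete $k=f\mathbb I_{(b',b)}$ from both $f$ and $h_1$. By (3), the excess changes by at most $-\kappa\|k\|+O(\|k\|^2)$. This is negative for $b'$ near $b$, and the contradiction proves Claim 1.

Finally, suppose that some $A_j$ contains points $y_1<c<y_2$. We can choose $x_1,x_2\in A_1$ with $x_1<y_1<x_2<y_2$. Then the quadratic $q_1-q_j$ changes sign three times, which is impossible. $\square$

The last step is the nestedness property familiar in optimal partitioning; see Boros and Hwang (1996). Nestedness alone allows one component to surround all the others. Varying the truncation rules this out.

*Proof of Theorem 2.5.* Clearly (a) implies (b), and Lemma 2.3 says that (c) and (d) are equivalent.

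*(b) implies (c).* We may assume that $(a,x)$ has positive mass for every $x>a$, increasing $a$ if necessary. Then $x\mapsto\sigma(a,x)$ is locally absolutely continuous on $(a,b]$ and tends to zero at $a$. By (3), its derivative vanishes almost everywhere on $\{f=0\}$.

At a Lebesgue point with $f(x)>0$, we have $\sigma(x,x+\epsilon)/\epsilon\to1/\sqrt{12}$. So (b) bounds the derivative there by $1/\sqrt{12}$. Integration gives (c).

*(d) implies (a).* Fix a compact interval $[a_0,b_0]\subset\Omega$ and an integer $m$. Consider all tuples $(a,b,\theta_1,\dots,\theta_m)$ with
$$
a_0\le a\le b\le b_0,\qquad\theta_i\ge0,\qquad\sum\theta_i=\mathbb I_{(a,b)}.
$$
They form a sequentially compact set when the $\theta_i$ carry the weak-$*$ topology of $L^\infty$. The map $\theta\mapsto V(\theta f)$ is continuous away from $\theta=0$ and lower semicontinuous there. The function $\sigma(a,b)$ is continuous. Hence the excess $\sum V(\theta_if)-\sigma(a,b)$ attains its minimum.

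Suppose that this minimum is negative for some $m$, and take the least such $m$. Then $m\ge2$, and all components of a minimizer are nonzero. Lemma 2.6 divides them into decompositions of $f\mathbb I_{(a,c)}$ and $f\mathbb I_{(c,b)}$, each with fewer than $m$ components. By the choice of $m$ and Lemma 2.4,
$$
\sum V(\theta_if)\ge\sigma(a,c)+\sigma(c,b)\ge\sigma(a,b), \tag{4}
$$
a contradiction. Letting $[a_0,b_0]$ increase to $\Omega$ proves (1) for every interval truncation with finite variance, bounded or not.

*Strictness.* A decomposition of $f$ with $m\ge2$ and zero excess now meets the hypotheses of Lemma 2.6. So (4) holds with equality and $(a,b)=\Omega$. By Lemma 2.4, $f$ is uniform. $\square$

**Remark.** The exponent is also sharp for the last assertion of the theorem. For $p>3/2$, the density proportional to $x^{-1/p}$ on $(0,1)$ lies in $\mathcal C_p\setminus\mathcal C_{3/2}$. One of its truncations is therefore an $\mathcal M$-decomposable member of $\mathcal C_p$.

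### 2.4. Truncations to Convex Bodies

We first record a test. Let $f$ be positive and continuous at $x$, and split off its restriction to a ball of volume $\epsilon$ about $x$. This piece has pseudo-volume $c_d\epsilon+o(\epsilon)$. By (3), the remainder has pseudo-volume $V(f)-\epsilon f(x)q_f(x)+o(\epsilon)$. Hence
$$
f(x)q_f(x)>c_d\quad\Longrightarrow\quad f\text{ is $\mathcal M$-decomposable with two components.} \tag{5}
$$

**Proposition 2.7 (Failure on Convex Bodies).** *Let $d\ge2$. The uniform density on a convex body other than an ellipsoid is $\mathcal M$-decomposable with two components. Every density on $\mathbb R^d$ has an $\mathcal M$-decomposable truncation to a cube.*

*Proof.* Let $f=\mathbb I_K$. By (2), $V(f)/\alpha_f>c_d$. The average of $D_f$ over $K$ is $d$. Polar coordinates about the mean show that this average is at most $\frac d{d+2}\max_KD_f$. Thus $\max_KD_f\ge d+2$, and (5) applies at an interior point.

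The resulting strict inequality persists under small $L^1$ perturbations supported in a fixed bounded set. For any density, take a Lebesgue point at which it is positive. Its truncations to small cubes about that point converge in $L^1$, after rescaling, to the indicator of a cube. $\square$

A characterization survives if we compare the concentration ellipsoids $\Sigma_h^{1/2}B$ themselves, rather than their volumes.

**Theorem 2.8 (Inequality on Convex Truncations).** *Let $f$ be a density that is positive and continuous on an open convex set $\Omega\subset\mathbb R^d$, and zero elsewhere. The following are equivalent.*

*(a) For every nonzero truncation $h$ of $f$ to a convex body and every decomposition $h=\sum h_i$ into nonzero components,*
$$
\Sigma_h^{1/2}B\subset\Sigma_{h_1}^{1/2}B+\dots+\Sigma_{h_m}^{1/2}B\qquad\text{(Minkowski sum)}.
$$

*(b) For all such decompositions, $(\operatorname{tr}\Sigma_h)^{1/2}\le\sum_i(\operatorname{tr}\Sigma_{h_i})^{1/2}$.*

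*(c) The function $f^{-3/(3d-1)}$ is convex on $\Omega$.*

*Proof.* By Theorem 2.5 we may assume $d\ge2$. Put $p=3/(3d-1)$.

*(c) implies (a).* We use the marginal theorem of Borell (1975) and Brascamp and Lieb (1976). If $h\in\mathcal C_p$ on $\mathbb R^d$ and $p<1/(d-1)$, then its one-dimensional marginals lie in $\mathcal C_{p'}$, where $1/p'=1/p-(d-1)$. Here $p'=3/2$. So Theorem 2.5 gives
$$
(e^T\Sigma_he)^{1/2}\le\sum_i(e^T\Sigma_{h_i}e)^{1/2}\qquad\text{for all }e\in\mathbb R^d. \tag{6}
$$
This is (a), written in terms of support functions.

*(a) implies (b).* Apply (6) to the coordinate vectors and use the Euclidean triangle inequality.

*(b) implies (c).* We use thin truncated cones, the needles of Lovász and Simonovits (1993). Given a segment in $\Omega$, choose orthonormal coordinates in which it is $[0,L]\times\{0\}$. Put $\psi(t)=f(t,0)^{-p}$, and let $\ell$ be the affine function that agrees with $\psi$ at $0$ and $L$.

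For $0\le a<b<c\le L$, apply (b) to the body $\{(t,y):a\le t\le c,\ |y|\le\epsilon\ell(t)\}$, cut at $t=b$. Letting $\epsilon\to0$ shows that $f_0(t)=f(t,0)\ell(t)^{d-1}$ satisfies Theorem 2.5(b) on $[0,L]$. Hence
$$
f_0^{-3/2}=\ell\,(\psi/\ell)^{(3d-1)/2}
$$
is convex. It equals $\ell$ at both ends, so it is at most $\ell$ between them. Thus $\psi\le\ell$, which proves (c). $\square$

### 2.5. Truncations to Small Ellipsoids

By Proposition 2.7, ellipsoids are the only convex shapes on which (1) can hold at small scales. On them it is again governed by a convexity condition.

**Theorem 2.9 (Inequality on Small Ellipsoids).** *Let $f$ be positive and smooth near $x_0\in\mathbb R^d$, and let $E$ be an ellipsoid centred at the origin.*

*(a) If the Hessian of $f^{-(d+2)/2}$ at $x_0$ is positive definite, then $f\mathbb I_{x_0+\delta E}$ is strictly $\mathcal M$-undecomposable for all sufficiently small $\delta>0$.*

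*(b) If this Hessian has a negative eigenvalue, then $f\mathbb I_{x_0+\delta E}$ is $\mathcal M$-decomposable with two components for all sufficiently small $\delta>0$.*

The range of $\delta$ in (a) does not depend on the number of components. The proof is in Section 5.2.

**Remark.** For $d\ge2$, the smallness of $\delta$ is needed. The function $\exp(-|x|^2/k-\sum_ix_i^{2k})$ satisfies the hypothesis of (a) everywhere. Yet for large $k$, its truncation to a ball containing $[-1,1]^d$ is $L^1$-close to the indicator of that cube, and so is $\mathcal M$-decomposable.

## 3. Applications

### 3.1. Clustering: Repairing Unnecessary Cuts

The algorithm of Chia and Nakano (2008) first splits the data repeatedly, using intervals in one dimension. It then merges two clusters when the sum of their pseudo-volumes, divided by the pseudo-volume of their union, reaches a threshold. The recommended threshold is $0.95$.

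Theorem 2.5 justifies the merging step at the population level. Suppose that a cluster has a density in $\mathcal C_{3/2}$ with finite variance, and has been cut into finitely many intervals. Any two adjacent intervals have ratio at least $1$, and this remains true after each merger. Merging neighbours in any order therefore restores the cluster. At threshold $1$, the guarantee that adjacent intervals always pass the test characterizes $\mathcal C_{3/2}$.

Unimodality gives no such guarantee, even at $0.95$. Spread mass $1/3$ uniformly on $(-\epsilon,0)$ and mass $2/3$ uniformly on $(0,1)$. As $\epsilon\to0$, the variance of this unimodal density tends to $1/9$, the extremal value of Jacobson (1969). The ratio for the cut at $0$ tends to $\sqrt3/2\approx0.87$.

### 3.2. Standard Families

For a smooth density $f=e^{-\phi}$ on an interval, membership in $\mathcal C_{3/2}$ means
$$
\phi''+\tfrac32(\phi')^2\ge0. \tag{7}
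$$
This gives the following classification.

| Family | All bounded interval truncations are $\mathcal M$-undecomposable |
|---|---|
| Log-concave (exponential, Gumbel, skew-normal, etc.) | always |
| Student and Pareto | always |
| Log-normal, with variance $\tau^2$ on the log scale | if and only if $\tau^2\le6$ |
| Gamma, with shape $k$ | if and only if $k\le1/3$ or $k\ge1$ |

For the second row, $f^{-3/2}$ is a multiple of $(\nu+x^2)^{3(\nu+1)/4}$ or of $x^{3(\nu+1)/2}$, with $\nu>0$. Both functions are convex.

For the log-normal density, $x^2$ times the left side of (7) is $\tau^{-2}-u+\frac32u^2$, where $u=1+\tau^{-2}\log x$ ranges over $\mathbb R$. For the gamma density it is $k-1+\frac32(x+1-k)^2$, with $x>0$.

## 4. Conclusion

We determined the densities on the line whose interval truncations are all $\mathcal M$-undecomposable. They are exactly those for which $f^{-3/2}$ is convex. Equivalently, no truncation has larger variance than the uniform density on the same interval. In $d$ dimensions, the exponent becomes $3/(3d-1)$ for concentration ellipsoids on convex bodies, and $(d+2)/2$ for pseudo-volumes on small ellipsoids.

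For $d\ge2$, Theorem 2.9 leaves open the case of a singular positive semidefinite Hessian. We also do not know which densities are $\mathcal M$-undecomposable on ellipsoids of every size.

## 5. Appendix

### 5.1. Proof of Lemma 2.3

Let $T$ be uniform on $[-1,1]$. In terms of quantiles, the variance bound reads
$$
\{\operatorname{Var}Q(u+\lambda T)\}^{1/2}\le\frac{Q(u+\lambda)-Q(u-\lambda)}{\sqrt{12}}\qquad\text{for }[u-\lambda,u+\lambda]\subset(0,1). \tag{8}
$$
The bound for a general $(a,b)$ follows from (8) by letting $[u-\lambda,u+\lambda]$ increase to $(F(a),F(b))$.

*Suppose that (8) holds.* Its left side is a seminorm in $Q$, and its right side is linear in $Q$. So (8) passes to the convolution $Q_\epsilon$ of $Q$ with a smooth probability kernel supported in $[-\epsilon,\epsilon]$. This function is defined on $(\epsilon,1-\epsilon)$, and $Q_\epsilon'>0$ because $Q$ is strictly increasing. Taylor expansion gives
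$$
\frac{\{Q_\epsilon(u+\lambda)-Q_\epsilon(u-\lambda)\}^2}{12}-\operatorname{Var}Q_\epsilon(u+\lambda T)
=\frac{\lambda^4}{45}\{2Q_\epsilon'Q_\epsilon'''-(Q_\epsilon'')^2\}(u)+O(\lambda^6).
$$
Hence $2Q_\epsilon'Q_\epsilon'''\ge(Q_\epsilon'')^2$, which says that $r_\epsilon=\sqrt{Q_\epsilon'}$ is convex.

The functions $r_\epsilon$ are non-negative, convex and locally bounded in $L^2$. They are therefore locally uniformly bounded, and a subsequence converges locally uniformly to a convex function $r$. We obtain $Q(v)-Q(u)=\int_u^vr^2$ at continuity points of $Q$, and then everywhere by monotonicity. Lemma 2.2 gives $f\in\mathcal C_{3/2}$.

*Suppose that $f\in\mathcal C_{3/2}$.* We use a crossing argument of the kind in Karlin and Novikoff (1963). Rescale the interval in (8) to $[-1,1]$, so that $Q'=r^2$ there with $r\ge0$ convex. After a reflection, the barycentre of $r^2\,dt$ lies in $[0,1)$. Consider positive multiples $\ell$ of the functions
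$$
1+\beta t\quad(0\le\beta\le1),\qquad t-t_0\quad(-1\le t_0<1).
$$
Along these two families, the barycentre of $\ell_+^2\,dt$ takes every value in $[0,1)$. So we can choose $\ell$ with $r^2-\ell_+^2$ orthogonal to $1$ and $t$.

Put $Q_0(t)=Q(-1)+\int_{-1}^t\ell_+^2$ and $\Delta=Q-Q_0$. Then $\Delta(\pm1)=0$ and $\int\Delta=0$. The set $\{\Delta'<0\}=\{r<\ell\}$ is an interval, by convexity. Hence there is $t_1$ with $\Delta\ge0$ to its left and $\Delta\le0$ to its right. Since $Q+Q_0$ is increasing,
$$
\int(Q^2-Q_0^2)=\int\Delta\,\{Q+Q_0-Q(t_1)-Q_0(t_1)\}\le0.
$$
The functions $Q$ and $Q_0$ have the same mean and the same endpoint values. It therefore suffices to verify (8) for $Q_0$.

In the first family, $Q_0$ is an affine image of $t+\beta t^2+\beta^2t^3/3$. The required inequality is
$$
\frac13+\frac{2\beta^2}9+\frac{\beta^4}{63}\le\frac13+\frac{2\beta^2}9+\frac{\beta^4}{27}.
$$
In the second family, normalize the range of $Q_0$ to $[0,1]$ and put $\pi_0=(1-t_0)/2$. Then $Q_0(T)$ is zero with probability $1-\pi_0$, and is otherwise the cube of a uniform variable on $[0,1]$. Its variance is
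$$
\frac{\pi_0}7-\frac{\pi_0^2}{16}\le\frac9{112}<\frac1{12}.\qquad\square
$$

### 5.2. Proof of Theorem 2.9

By affine invariance and normalization, take $x_0=0$, $E=B$ and $f(0)=1$. Put
$$
n=d+2,\qquad g=\nabla f(0),\qquad H=\nabla^2f(0),\qquad G=\tfrac{n+2}2\,gg^T-H.
$$
The Hessian in the theorem equals $\frac n2G$. We study $f_\delta(x)=f(\delta x)\mathbb I_B(x)$. The positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $f$ and $d$.

**Step 1. Expansions, and proof of (b).** The averages of $x_i^2$, $x_i^4$ and $x_i^2x_j^2$ ($i\ne j$) over $B$ are $1/n$, $3/\{n(n+2)\}$ and $1/\{n(n+2)\}$. The mass $\alpha$ and covariance $\Sigma$ of $f_\delta$ are even in $\delta$, and its mean $\mu$ is odd. We find
$$
\frac\alpha\omega=1+\frac{\delta^2\operatorname{tr}H}{2n}+O(\delta^4),\qquad\mu=\frac{\delta g}n+O(\delta^3),
$$
$$
n\Sigma=I+\delta^2\Big\{\frac H{n+2}-\frac{\operatorname{tr}H}{n(n+2)}I-\frac{gg^T}n\Big\}+O(\delta^4).
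$$
Consequently,
$$
V(f_\delta)=c_d\,\omega\Big\{1-\frac{\delta^2\operatorname{tr}G}{n(n+2)}+O(\delta^4)\Big\}, \tag{9}
$$
and, for $|x|=1$,
$$
\frac{\omega f_\delta(x)}{2\alpha}\{D_{f_\delta}(x)-d\}=1-\frac{\delta^2}{n+2}\Big(x^TGx-\frac{\operatorname{tr}G}n\Big)+O(\delta^3). \tag{10}
$$
Multiplying these gives $f_\delta q_{f_\delta}=c_d\{1-\delta^2x^TGx/(n+2)\}+O(\delta^3)$ on $\partial B$. If $G$ has a negative eigenvalue, then (5) applies at an interior point near a corresponding unit eigenvector. This proves (b).

**Step 2. A sufficient inequality.** Now let $G$ have least eigenvalue $\gamma>0$. Define
$$
\chi(x)=\frac{x^TGx-\gamma(|x|^2-d/n)}{n+2},\qquad\rho=1-\delta^2\chi,\qquad R(\theta)=\frac{V(\theta f_\delta)}{\int\theta\rho}
$$
for nonzero $\theta$ with $0\le\theta\le\mathbb I_B$. By (9), $R(\mathbb I_B)=c_d+O(\delta^4)$. We shall prove that, for small $\delta$,
$$
R(\theta)>R(\mathbb I_B)\qquad\text{unless }\theta=\mathbb I_B\text{ almost everywhere}. \tag{Claim 2}
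$$
This implies (a). Indeed, if $\sum\theta_i=\mathbb I_B$ with at least two nonzero terms, then
$$
\sum V(\theta_if_\delta)>R(\mathbb I_B)\int_B\rho=V(f_\delta).
$$
Assume from now on that $R(\theta)\le R(\mathbb I_B)$, and put $\eta=\int_B(1-\theta)$. We show first that $\eta=O(\delta^2)$, and then that $\eta=0$.

**Step 3. Reduction to the mean and covariance.** Let $h=\theta f_\delta$, $v=\mu_h$ and $M=(n\Sigma_h)^{1/2}$. Then $|v|\le1$, $\|M\|\le\sqrt n$ and $V(h)=c_d\,\omega\det M$. Set
$$
W(y)=\rho(v+My)-\frac{f(\delta v+\delta My)}{2f(\delta v)}\,(n|y|^2-d).
$$
If $v+My\in B$ and $|y|>2$, then $W(y)<0$ for small $\delta$. Let $J=\int_{|y|\le2}W_+\,dy$, and let $J_{\rm out}$ be the part of this integral where $|v+My|>1$. Since $\int h(D_h-d)=0$,
$$
\int\theta\rho=\det M\int\theta(v+My)W(y)\,dy\le\det M\,(J-J_{\rm out}).
$$
Our assumption on $R(\theta)$ therefore yields
$$
J-J_{\rm out}\ge\omega-C\delta^4. \tag{11}
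$$

At $\delta=0$ we have $W=\frac n2(1-|y|^2)$, whose radial derivative on $\partial B$ is $-n$. Polar coordinates and the implicit function theorem show that $J$ is smooth in $(\delta,v,M)$ for small $\delta$ and bounded $v,M$. On $\partial B$ we have $W=-\delta g^TMy+O(\delta^2)$, so
$$
J=\int_BW+\frac{\delta^2}{2n}\int_{\partial B}(g^TMy)^2\,dS+O(\delta^3).
$$
Terms odd in $y$ integrate to zero. Thus $J/\omega$ has constant term $1$, no term of order $\delta$, and coefficient of $\delta^2$ equal to
$$
\frac{|Mg|^2}{2n}-\frac{\operatorname{tr}(HM^2)}{n(n+2)}-\frac1\omega\int_B\chi(v+My)\,dy
=-\frac{v^T(G-\gamma I)v}{n+2}-\frac{\gamma(d-\operatorname{tr}M^2)}{n(n+2)}.
$$
For $v=0$, the substitution $y\mapsto-y$ shows that $J$ is even in $\delta$. So the coefficient of $\delta^3$ is $O(|v|)$. With $\gamma'=\omega\gamma/\{n(n+2)\}$, inequality (11) now gives
$$
J_{\rm out}+\gamma'\delta^2(d-\operatorname{tr}M^2)\le C(\delta^3|v|+\delta^4). \tag{12}
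$$

**Step 4. Proof that $\eta=O(\delta^2)$.** Put $y'=y+\delta Mg/n$ and $v'=v-\delta M^2g/n$, so that $v+My=v'+My'$. For $|y|\le2$,
$$
\frac{f(\delta v)}{f(\delta v+\delta My)}\,W(y)=\frac n2(1-|y'|^2)+O(\delta^2). \tag{13}
$$
Let $t\ge0$ be the least number with $v'+MB\subset(1+t)B$. Note that $t\le C$. Every unit vector $e$ satisfies $|e^Tv'|+|Me|\le1+t$. Hence $N=(1+t)I-M$ is positive semidefinite, and $|v'|\le\operatorname{tr}N$. It follows that
$$
|v|\le\operatorname{tr}N+C\delta,\qquad d-\operatorname{tr}M^2\ge\operatorname{tr}N-Ct.
$$
For small $\delta$, (12) becomes
$$
J_{\rm out}+\tfrac12\gamma'\delta^2\operatorname{tr}N\le C\delta^2(t+\delta^2). \tag{14}
$$
In particular, $\|M-I\|+|v'|\le C(t+\delta^2)$.

Suppose that $t\ge C_1\delta^2$, with $C_1\ge1$ to be chosen. The polynomial $|v'+My'|^2-|y'|^2$ has coefficients $O(t)$, and is at least $2t$ at some point of $\partial B$. So it exceeds $t$ on a ball of fixed radius about that point.

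Within this ball, consider the points with $\kappa t\le1-|y'|^2\le2\kappa t$, for a small constant $\kappa\le1/2$. They have volume at least $ct$ and satisfy $|v'+My'|>1$. None of these constants depends on $C_1$. For $C_1$ large enough, (13) gives $W\ge ct$ at these points. Hence $J_{\rm out}\ge ct^2$, and (14) gives $t\le C\delta^2$.

Thus $t=O(\delta^2)$ in every case, and $\det M=1+O(\delta^2)$. Finally,
$$
\int\theta\rho=\frac{V(h)}{R(\theta)}\ge\frac{c_d\,\omega\det M}{R(\mathbb I_B)}\ge\omega-C\delta^2,
$$
which shows that $\eta=O(\delta^2)$.

**Step 5. Proof that $\eta=0$.** By (3),
$$
\log R(\theta)-\log R(\mathbb I_B)=\frac1\omega\int_B(1-\theta)w_\delta+\mathcal E_\delta,\qquad
w_\delta=\frac{\omega\rho}{\int_B\rho}-\frac{\omega f_\delta}{2\alpha}(D_{f_\delta}-d),
$$
where $\mathcal E_\delta$ is the remainder after the linear term.

Here $\log R$ is a fixed smooth function of $\int\theta\rho$ and the moments of $\theta f_\delta$ of order at most two. Passing from $\mathbb I_B$ to $\theta$ changes these integrals by $O(\eta)$. Replacing $\delta$ by $0$, with $\theta$ fixed, changes the base point by $O(\delta)$ and the increment by $O(\delta\eta)$. The integral form of Taylor's remainder therefore gives
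$$
\mathcal E_0=O(\eta^2),\qquad\mathcal E_\delta-\mathcal E_0=O(\delta\eta^2).
$$
At $\delta=0$ we have $w_0=\frac n2(1-|x|^2)$, and (2) says that $\omega^{-1}\int_B(1-\theta)w_0\ge-\mathcal E_0$.

By (10), $w_\delta=2\gamma\delta^2/\{n(n+2)\}+O(\delta^3)$ on $\partial B$. Also, $\nabla(w_\delta-w_0)=O(\delta)$ on $B$. Together these give $w_\delta\ge(1-C\delta)w_0+c\delta^2$ on $B$. Therefore
$$
0\ge\log R(\theta)-\log R(\mathbb I_B)\ge c\delta^2\eta-(1-C\delta)\mathcal E_0+\mathcal E_\delta\ge c\delta^2\eta-C\delta\eta^2.
$$
Since $\eta=O(\delta^2)$, this forces $\eta=0$ for small $\delta$. Claim 2 follows, and with it Theorem 2.9. $\square$
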